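# Incremental Medians: Eight Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental clustering asks for one ordering of centers whose first $k$ entries form a good $k$-median solution for every $k$. The doubling method shows that an ordering within a factor 8 of optimal always exists, but it needs optimal $k$-median solutions as input. Its efficient versions lose a further factor and give no guarantee below 13.2, or 9.4 with randomization. We remove this loss: a deterministic, strongly polynomial algorithm achieves ratio 8 in every metric space, even against the LP relaxation. A variant achieves $8(1+\varepsilon)$ in nearly quadratic time. The method carries the center-inheritance and cost-decrease ideas of ultrametric clustering over to arbitrary metrics, and our analysis of it is tight.

## 1 Introduction

The number of clusters in a dataset is rarely known in advance. It is therefore useful to rank the candidate centers once, so that any prefix of the ranking summarizes the data well. Mettu and Plaxton [14] introduced this task, now called the *incremental median problem*. An ordering is *$c$-competitive* if, for every $k$, its first $k$ centers cost at most $c$ times the optimal $k$-median cost.

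Since 2006, the best guarantees have come from solving $k$-median for many values of $k$ and then forcing the solutions to nest [4, 13]. Optimal solutions yield ratio 8, while $\alpha$-approximate ones yield $8\alpha$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has $\alpha<1+2/e$ [15]. This leaves the question of whether ratio 8 can be reached efficiently, or whether the cost of approximation must multiply the cost of nesting.

In an ultrametric, neither cost arises. Draganov et al. [8] show that each subtree inherits its optimal center from one of its children, so a center that is right at a coarse scale stays right at all finer scales. Placing these centers in order of their *cost-decreases* is then optimal for every $k$.

**Our results.** We show that an approximate form of inheritance holds in every metric space. We replace subtrees by *stars*, each consisting of a facility and some of its nearest clients. As the price of a center falls, a star hands over to a lighter star nearby, and it inherits the center at the end of this chain. Placing inherited centers by cost-decrease is 8-competitive (Theorem 4.1). No $k$-median subroutine is involved.

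| Method | Deterministic | Randomized | Running time |
|---|---|---|---|
| Mettu and Plaxton [14] | 29.86 | – | nearly quadratic |
| Lin et al. [13] | 16 | 10.88 | polynomial |
| Doubling [4, 13] combined with [15] | 13.89 | 9.44 | polynomial |
| Chrobak and Hurand [3] | 7.657 | – | needs optimal solutions |
| **Theorem 4.1** | **8** | – | strongly polynomial |
| **Theorem 5.1** | $8(1+\varepsilon)$ | – | nearly quadratic |

Multiplying the Chrobak–Hurand bound by $1+2/e$ would still give 13.29. Our guarantee holds for all $k$ simultaneously, and it is also below the randomized guarantees in the table, which hold for each $k$ in expectation.

## 2 Related Work

**Ultrametrics.** Cohen-Addad et al. [6] solve $k$-median for all $k$ in hierarchically well-separated trees. Draganov et al. [8] extend this to all ultrametrics by reducing it to farthest-first traversal [11] over cost-decreases. We take the design of our algorithm from [8]: assign every cluster an inherited center in advance, then place these centers by cost-decrease. We do not embed the metric into a tree, which would lose a logarithmic factor.

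**Incremental Clustering.** The closest earlier algorithm is that of Mettu and Plaxton [14], which also finds each center by descending through smaller and smaller clusters. Dupré la Tour and Saulpic [9] simplify and accelerate it. Our descent is driven by a price instead of a fixed shrinking factor, and our analysis is different. Plain greedy has an unbounded ratio, while reverse greedy is $O(\log n)$-competitive [5]. No deterministic algorithm has ratio below 2.01 [3]. Requiring the partitions to nest as well as the centers is a separate problem [2, 13].

**Lagrangian Relaxation.** Putting a price on centers is due to Jain and Vazirani [12]. The quantity $\rho$ below is a rescaled version of the radius used for facility location in [14]. Its Lagrangian properties at a single price are studied in [1, 7]. We need one sequence of centers that works at all prices. The telescoping argument that bounds our descent is the one behind Ekeland's variational principle [10].

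## 3 Stars and Inherited Centers

Let $L$ be a set of $n$ clients with weights $w_j>0$, and let $F$ be a set of $m$ facilities. Both lie in a metric space with distance $d$. For $S\subseteq F$, write
$$\mathrm{Cost}(S)=\sum_{j\in L}w_j\,d(j,S),\qquad d(j,\emptyset)=\infty .$$
For each facility, sort the clients by their distance to it, breaking ties arbitrarily.

**Definition 3.1.** A *star* $s$ consists of a facility $i_s$ and a nonempty prefix $C_s$ of that facility's sorted list. Its *weight*, its *radius*, and its *value* at price $\lambda\ge0$ are
$$w(s)=\sum_{j\in C_s}w_j,\qquad R(s)=\frac1{w(s)}\sum_{j\in C_s}w_j\,d(i_s,j),\qquad \rho_s(\lambda)=\frac{\lambda}{w(s)}+6R(s).$$

There are $nm$ stars. High prices favor heavy stars and low prices favor tight ones. To compare stars at different locations, we define, for any point $y$,
$$\beta_y(\lambda)=\min_s\big[\rho_s(\lambda)+2\,d(y,i_s)\big].$$
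This function is 2-Lipschitz in $y$.

**Definition 3.2.** A star $s$ is *stable at* $\lambda$ if $\rho_s(\lambda)=\beta_{i_s}(\lambda)$. Equivalently,
$$\rho_s(\lambda)\le\rho_u(\lambda)+2\,d(i_s,i_u)\quad\text{for all stars }u.\tag{1}$$

The constraints (1) are affine in $\lambda$, so the prices at which $s$ is stable form a closed interval. Suppose this interval is nonempty, and let $\mu(s)$ be its left endpoint. If $\mu(s)>0$, some constraint is tight at $\mu(s)$ and violated just below it. Its star $u$ satisfies $w(u)<w(s)$. We fix one such star and call it the *child* of $s$.

We will see that the child is stable at $\mu(s)$. Since weights decrease, the following recursion is well defined.

**Definition 3.3.** The *corresponding center* of $s$ is $c(s)=i_s$ if $\mu(s)=0$, and $c(s)=c(\mathrm{child}(s))$ otherwise.

In an ultrametric, the center of a subtree is optimal for every smaller subtree containing it [8]. The next theorem, proved in Appendix A.2, is the substitute that holds in any metric.

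**Theorem 3.4.** *Let $s$ be stable at $\Lambda$. For every $\lambda\in[0,\Lambda]$ there is a star $u$, stable at $\lambda$, such that*
$$\text{(a)}\ \ d(i_u,c(s))\le3R(u),\qquad\quad\text{(b)}\ \ \rho_u(\lambda)+2\,d(i_s,i_u)\le\rho_s(\Lambda).$$

Thus the single point $c(s)$ is a good center for some nearby stable star at every lower price.

## 4 Incremental Clustering in General Metrics

Given the centers $S$ placed so far, define the *cost-decrease* of a star as
$$\mathrm{CostDecrease}(s,S)=w(s)\,d(i_s,S)-6\sum_{j\in C_s}w_j\,d(i_s,j).$$
The ultrametric cost-decrease of [8] has the same form, with coefficient 1 in place of 6.

**Algorithm 1.**

1. Let $s_1$ be a star of minimum radius among those with $C_s=L$. Set $S_1=\{c(s_1)\}$.
2. For $t=2,3,\dots$, let $\Lambda_t=\max\{0,\ \max_s\mathrm{CostDecrease}(s,S_{t-1})\}$.
   - If $\Lambda_t>0$, let $s_t$ attain the maximum and set $S_t=S_{t-1}\cup\{c(s_t)\}$.
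   - If $\Lambda_t=0$, append the remaining facilities in any order and stop.

Let $\mathrm{OPT}_k$ be the optimal cost with $k$ facilities. Let $\mathrm{LP}_k\le\mathrm{OPT}_k$ be the value of the standard relaxation
$$\min\Big\{\sum_{i,j}w_j\,d(i,j)\,x_{ij}\ :\ \sum_ix_{ij}=1,\ \ 0\le x_{ij}\le y_i,\ \ \sum_iy_i\le k\Big\}.$$

**Theorem 4.1.** *Algorithm 1 orders $F$ using $O(n^2m^2)$ arithmetic operations. For every $k\in[m]$, its first $k$ centers satisfy*
$$\mathrm{Cost}(S_k)\le8\,\mathrm{LP}_k\le8\,\mathrm{OPT}_k .$$

**Proof Overview.** Fix $k$, set the price to $\lambda=\Lambda_{k+1}$, and give client $j$ the budget $w_j\beta_j(\lambda)$. The budgets sum to at most $\lambda k+8\,\mathrm{LP}_k$. Each client reserves enough to reach its current nearest center, up to its whole budget, and releases the rest.

Each of the first $k$ centers was chosen at a price of at least $\lambda$. By Theorem 3.4, it is close to a star that is stable at $\lambda$, and the clients of that star release at least $\lambda$ when the center is placed. After $k$ steps, the remaining reserves cover all connection costs. The term $\lambda k$ therefore cancels exactly. Appendix A.3 gives the details.

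The constant cannot be improved for this algorithm (Appendix A.4).

**Proposition 4.2.** *For every $c<8$ there is an instance on which Algorithm 1 has $\mathrm{Cost}(S_3)>c\cdot\mathrm{OPT}_3$.*

## 5 From Theory to Practice

Algorithm 1 spends most of its time locating the exact prices $\mu(s)$. It suffices to follow the descent along a geometric sequence of prices. We state the result for the usual data-analysis setting and prove it in Appendix B.

**Theorem 5.1.** *Let $L=F$ consist of $n$ points of unit weight, with pairwise distances in $[1,\Delta]$, and let $\varepsilon\in(0,1]$. A deterministic algorithm running in $O(\varepsilon^{-1}n^2\log n\log(n\Delta))$ time finds an ordering with $\mathrm{Cost}(S_k)\le8(1+\varepsilon)\,\mathrm{LP}_k$ for all $k$.*

For fixed $\varepsilon$, this is within logarithmic factors of the time needed to read the distance matrix.

## 6 Conclusions and Limitations

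Center inheritance survives outside ultrametrics in a form strong enough to attain the doubling ratio of 8 efficiently and deterministically. We do not determine the optimal competitive ratio. Without a time limit, the deterministic ratio lies between 2.01 and 7.657 [3], and that upper bound remains slightly smaller than ours.

Our solutions have nested centers, but their nearest-center partitions need not be nested. The descent also uses the exact triangle inequality, so the proof does not carry over to $k$-means as written.

## A Proofs for Sections 3 and 4

### A.1 Overview of Ideas

We first show that the distance from a star to its child is paid for by a drop in radius. This gives Theorem 3.4. We then prove three facts about the budgets: their sum is small, they cover the final connection costs, and they pay for every center. Theorem 4.1 follows by combining them. The proofs use no external results.

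**Notation.** Put $S_0=\emptyset$ and $\Lambda_1=\infty$. Let $T$ be the number of centers placed before the algorithm stops, so that $\Lambda_{T+1}=0$. Distances to $S_t$ only decrease with $t$, so $\Lambda_1\ge\Lambda_2\ge\cdots$. The total reserve at price $\lambda$ is
$$\Phi_\lambda(S)=\sum_{j\in L}w_j\min\{d(j,S),\ \beta_j(\lambda)\}.$$

### A.2 Stars and Their Children

**Lemma A.1.** *If a star $u$ attains the minimum defining $\beta_y(\lambda)$ for some point $y$, then $u$ is stable at $\lambda$.*

*Proof.* For every star $v$,
$$\rho_u(\lambda)+2d(y,i_u)\le\rho_v(\lambda)+2d(y,i_v)\le\rho_v(\lambda)+2d(y,i_u)+2d(i_u,i_v).$$
Cancelling $2d(y,i_u)$ gives (1). ∎

**Lemma A.2.** *The child $s'$ of $s$ is stable at $\mu(s)$, and*
$$d(i_s,i_{s'})\le3\big(R(s)-R(s')\big).\tag{2}$$
*Consequently, $d(i_s,c(s))\le3R(s)$ whenever $s$ is stable at some price.*

*Proof.* Let $\mu=\mu(s)$. By the definition of the child,
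$$\rho_{s'}(\mu)+2d(i_s,i_{s'})=\rho_s(\mu)=\beta_{i_s}(\mu).\tag{3}$$
Lemma A.1 shows that $s'$ is stable at $\mu$. Since $\mu/w(s')\ge\mu/w(s)$, equation (3) gives $6R(s')+2d(i_s,i_{s'})\le6R(s)$, which is (2). Summing (2) along the chain of children proves the last claim. ∎

**Proof of Theorem 3.4.** We use induction on the length of the chain of children below $s$.

If $\lambda\ge\mu(s)$, then $s$ is stable at $\lambda$ and we take $u=s$. Part (a) is Lemma A.2. Part (b) holds because $\rho_s$ is increasing.

Otherwise $0\le\lambda<\mu(s)\le\Lambda$, so $s$ has a child $s'$ that is stable at $\mu(s)$. Apply the induction hypothesis to $s'$ and the price $\mu(s)$ to obtain $u$. Part (a) follows from $c(s')=c(s)$. For part (b), the triangle inequality, the hypothesis and (3) give
$$\rho_u(\lambda)+2d(i_s,i_u)\le\rho_{s'}(\mu(s))+2d(i_s,i_{s'})=\rho_s(\mu(s))\le\rho_s(\Lambda).\qquad∎$$

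### A.3 Proving Theorem 4.1

We start by bounding the sum of the budgets.

**Lemma A.3.** *For all $\lambda\ge0$ and $k\ge1$, we have $\Phi_\lambda(\emptyset)=\sum_jw_j\beta_j(\lambda)\le\lambda k+8\,\mathrm{LP}_k$.*

*Proof.* Fix a facility $i$, and let $r$ be the minimum of $\rho_s(\lambda)$ over the stars at $i$. Then $\beta_j(\lambda)\le r+2d(i,j)$ for every $j$, so
$$\sum_jw_j\big(\beta_j(\lambda)-8d(i,j)\big)_+\le\sum_jw_j\big(r-6d(i,j)\big)_+ .$$
The clients with a positive term on the right form a prefix of the list of $i$. If this prefix is empty, the sum is 0. Otherwise it defines a star $s$, and the sum equals $w(s)(r-6R(s))$. This is at most $\lambda$, because $r\le\rho_s(\lambda)$.

For an optimal LP solution $(x,y)$, it follows that
$$\sum_jw_j\beta_j(\lambda)=\sum_{i,j}w_jx_{ij}\beta_j(\lambda)\le8\,\mathrm{LP}_k+\sum_iy_i\sum_jw_j\big(\beta_j(\lambda)-8d(i,j)\big)_+\le8\,\mathrm{LP}_k+\lambda k.\qquad∎$$

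The next lemma shows that the algorithm is well defined and that the budgets cover the connection costs.

**Lemma A.4.**

1. *The star $s_1$ is stable at all sufficiently large prices.*
2. *For $2\le t\le T$, the star $s_t$ is stable at $\Lambda_t$. Moreover, $d(i_{s_t},S_{t-1})=\rho_{s_t}(\Lambda_t)$ and $c(s_t)\notin S_{t-1}$.*
3. *For $1\le t\le T$ and $\lambda=\Lambda_{t+1}$, we have $\Phi_\lambda(S_t)=\mathrm{Cost}(S_t)$.*

*Proof.* For part 1, the constraints (1) for stars containing all clients hold by the choice of $s_1$. Every other star is lighter, so its constraint holds for large $\lambda$.

For $2\le t\le T+1$, the inequality $\mathrm{CostDecrease}(u,S_{t-1})\le\Lambda_t$ can be rewritten as
$$d(i_u,S_{t-1})\le\rho_u(\Lambda_t)\quad\text{for all stars }u.\tag{4}$$
If $t\le T$, equality holds for $s=s_t$. Hence, for every $u$,
$$\rho_s(\Lambda_t)=d(i_s,S_{t-1})\le d(i_s,i_u)+\rho_u(\Lambda_t),$$
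which implies (1). Also, $d(i_s,c(s))\le3R(s)<\rho_s(\Lambda_t)=d(i_s,S_{t-1})$, so $c(s)$ is a new center. This proves part 2.

For part 3, apply (4) at step $t+1$. Every client $j$ and star $u$ satisfy $d(j,S_t)\le d(j,i_u)+\rho_u(\lambda)$. Thus $d(j,S_t)\le\beta_j(\lambda)$. ∎

We now use inheritance to pay for a center at every price below the one at which it was chosen.

**Lemma A.5.** *For $1\le t\le T$ and every finite $\lambda\in[0,\Lambda_t]$,*
$$\Phi_\lambda(S_{t-1})-\Phi_\lambda(S_t)\ge\lambda .$$

*Proof.* Write $s=s_t$ and $S=S_{t-1}$. By Lemma A.4, there is a price $\Lambda\ge\lambda$ at which $s$ is stable and $d(i_s,S)\ge\rho_s(\Lambda)$. For $t\ge2$ this is $\Lambda_t$, and for $t=1$ any large price will do.

Let $u$ be the star given by Theorem 3.4. Part (b) implies
$$d(i_u,S)\ge\rho_s(\Lambda)-d(i_s,i_u)\ge\rho_u(\lambda),$$
and stability gives $\beta_{i_u}(\lambda)=\rho_u(\lambda)$. Both $d(y,S)$ and $\beta_y(\lambda)$ are 2-Lipschitz in $y$ (the former is identically infinite when $t=1$). So every client $j$ satisfies
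$$\min\{d(j,S),\beta_j(\lambda)\}\ge\rho_u(\lambda)-2d(i_u,j).$$
Once $c(s)$ is placed, part (a) gives
$$d(j,S_t)\le d(i_u,j)+3R(u).$$
No term of $\Phi_\lambda$ increases when a center is added. Counting only the clients in $C_u$, the decrease is at least
$$\sum_{j\in C_u}w_j\big(\rho_u(\lambda)-3d(i_u,j)-3R(u)\big)=\lambda+(6-3-3)\,w(u)R(u)=\lambda .\qquad∎$$

**Proof of Theorem 4.1.** Fix $k$, and let $t=\min\{k,T\}$ and $\lambda=\Lambda_{t+1}$. Lemma A.5 applies to each of the first $t$ steps. Together with Lemmas A.4 and A.3, it yields
$$\mathrm{Cost}(S_k)\le\mathrm{Cost}(S_t)=\Phi_\lambda(S_t)\le\Phi_\lambda(\emptyset)-\lambda t\le8\,\mathrm{LP}_k+\lambda(k-t).$$
The last term vanishes, since either $t=k$ or $\lambda=\Lambda_{T+1}=0$.

For the running time, sorting and prefix sums give all weights and radii. One scan of the $nm$ constraints (1) finds a star's stability interval and its child, for $O(n^2m^2)$ operations in total. Each of the at most $m$ placements then takes $O(nm)$ operations, including following the chain of children. ∎

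### A.4 Tightness of the Analysis

**Proof of Proposition 4.2.** Choose a small $\delta>0$, then a large integer $q$, and then a much larger $D$. Take the shortest-path metric of the following graph.

- Clients $p_1,\dots,p_q$ have weight 1. Each is joined to a facility $o$ by an edge of length 1 and to a facility $a$ by an edge of length $2-\delta$.
- A point $h$ is both a facility and a client of weight 1. It is joined to $a$ by an edge of length $6-4\delta$.
- Points $g$ and $g'$ are both facilities and clients of weight $q$.
- A facility $b$ is joined to each of $a,g,g'$ by an edge of length $D$.

The total weight is $N=3q+1$. Each of the three branches at $b$ has weight less than $N/2$, so $b$ is the 1-median and $i_{s_1}=b$. The child of $s_1$ is a lighter star $u$ maximizing the tie price
$$\frac{6R(s_1)-6R(u)-2d(b,i_u)}{1/w(u)-1/N}.$$

As $D\to\infty$, this price stays bounded for stars at $b$. For a star with weight $M$ inside its own branch and weight $M'$ outside it, the price is
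$$DN\,\frac{4M-8M'}{N-M-M'}+O_q(1).$$
Since $M<N/2$, the fraction strictly decreases in $M'$. At $M'=0$ it strictly increases in $M$. Hence the child $u$ has $C_u=\{p_1,\dots,p_q,h\}$, and its facility minimizes $6R(u)+2d(a,i_u)$ among $a,o,h$. Up to $O(1/q)$, these three values are $12-6\delta$, $12-2\delta$ and $60-38\delta$. So $i_u=a$.

Let $v$ be the last star in the chain below $u$. Summing (2) gives
$$6R(v)+2d(a,i_v)\le6R(u)=12-6\delta+O(1/q).$$
This excludes $b,g,g'$. It also excludes $o$, where the left side is at least $12-2\delta$. A star at $a$ has $6R\ge12-6\delta>2d(a,h)$, so at price 0 it violates (1) against the singleton star at $h$. Since $v$ is stable at 0, the first center is $h$.

The singleton stars at $g$ and $g'$ now have cost-decrease about $2qD$, and enlarging them only lowers it. Stars at other facilities have cost-decrease $O(q)$. The next two centers are therefore $g$ and $g'$. Thus $\mathrm{Cost}(S_3)=q(8-5\delta)$, whereas $\mathrm{Cost}(\{o,g,g'\})\le q+9$. ∎

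## B Further Details for Section 5

Put $\gamma=1+\varepsilon$ and $S_0=\emptyset$.

**Algorithm 2.** For $t=1,\dots,n$:

1. If $t=1$, let $u_0=s_1$ and $\Lambda_1=6\gamma n^2\Delta$. Otherwise let $\Lambda_t=\max_sw(s)\big(d(i_s,S_{t-1})-6\gamma R(s)\big)$, and let $u_0$ attain the maximum.
2. Put $\mu_h=\Lambda_t/\gamma^{h+1}$, and let $H\ge0$ be the first index with $\mu_H\le1$.
3. Write $i_h$ for the facility of $u_h$. For $h=1,\dots,H$, let $u_h$ attain the minimum defining $\beta_{i_{h-1}}(\mu_h)$.
4. Set $S_t=S_{t-1}\cup\{i_H\}$.

The $\Lambda_t$ are non-increasing. For $2\le t\le n$ they lie in $[1,n\Delta]$, where the lower bound comes from the singleton star at an unchosen point. The same formula gives $\Lambda_{n+1}=0$.

**Proof of Theorem 5.1.** Fix a step $t$ and write $S=S_{t-1}$.

*Stability and separation.* We claim that each $u_h$ is stable at $\mu_h$ and that
$$d(i_h,S)\ge\gamma\,\rho_{u_h}(\mu_h).\tag{5}$$

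Let $h=0$. If $t\ge2$, every star satisfies $d(i_s,S)\le\gamma\rho_s(\mu_0)$, with equality for $u_0$. Stability follows as in Lemma A.4. If $t=1$, then (5) is trivial. Stability holds because every lighter star $s$ has $\mu_0(1/w(s)-1/n)\ge6\Delta\ge6R(s_1)$.

For $h\ge1$, stability is Lemma A.1. The choice of $u_h$ gives
$$\rho_{u_h}(\mu_h)+2d(i_{h-1},i_h)\le\rho_{u_{h-1}}(\mu_h)\le\rho_{u_{h-1}}(\mu_{h-1}),$$
so (5) follows by induction and the triangle inequality. In particular, $i_H\notin S$.

*Distance to the center.* The affine function
$$\lambda\mapsto\rho_{u_h}(\lambda)+2d(i_{h-1},i_h)-\rho_{u_{h-1}}(\lambda)$$
is nonnegative at $\mu_{h-1}$ and nonpositive at $\mu_h<\mu_{h-1}$. It is therefore nonpositive at 0, which says that $d(i_{h-1},i_h)\le3(R(u_{h-1})-R(u_h))$. Summing gives $d(i_h,i_H)\le3R(u_h)$.

*The last star.* A star with at least two points has value at least 3, while a singleton has value $\lambda$. So at every price $\lambda\le1$, the stable stars are exactly the singletons. Hence $u_H$ is a singleton and is stable on all of $[0,\mu_H]$.

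*Paying for the center.* Define $\tilde\Phi_\lambda$ like $\Phi_\lambda$, but with the budgets
$$\tilde\beta_j(\lambda)=\gamma\,\beta_j(\lambda/\gamma)=\min_s\big[\lambda/w(s)+\gamma\big(6R(s)+2d(j,i_s)\big)\big].$$
Let $\lambda\in[0,\Lambda_t]$. If $\lambda\ge\mu_H$, write $\lambda=\theta\mu_h$ with $\theta\in[1,\gamma]$ and $0\le h\le H$, and put $(u,\mu)=(u_h,\mu_h)$. Otherwise put $(u,\mu)=(u_H,\lambda)$ and $\theta=1$.

In both cases $u$ is stable at $\mu$, we have $d(i_u,S)\ge\theta\rho_u(\mu)$ by (5), and $\tilde\beta_j(\lambda)\ge\theta\beta_j(\mu)$. Therefore
$$\min\{d(j,S),\tilde\beta_j(\lambda)\}\ge\theta\big(\rho_u(\mu)-2d(i_u,j)\big),\qquad d(j,i_H)\le d(i_u,j)+3R(u).$$
Summing over $C_u$ gives
$$\tilde\Phi_\lambda(S_{t-1})-\tilde\Phi_\lambda(S_t)\ge\theta\mu+4(\theta-1)\,w(u)R(u)\ge\lambda .$$

*The ratio.* Fix $k$ and let $\lambda=\Lambda_{k+1}$. Every star satisfies $d(i_s,S_k)\le\gamma\rho_s(\lambda/\gamma)$, so $d(j,S_k)\le\tilde\beta_j(\lambda)$ for all $j$. Lemma A.3 at price $\lambda/\gamma$ now yields
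$$\mathrm{Cost}(S_k)=\tilde\Phi_\lambda(S_k)\le\gamma\Big(\frac\lambda\gamma\,k+8\,\mathrm{LP}_k\Big)-\lambda k=8\gamma\,\mathrm{LP}_k .$$

*Running time.* Sorting all lists and forming prefix sums takes $O(n^2\log n)$ time. Let $d_1\le d_2\le\cdots$ be the distances in one facility's list. At price $\mu$, extending the prefix of length $\ell$ lowers its value exactly when $6\sum_{r\le\ell}(d_{\ell+1}-d_r)<\mu$. The left side is non-decreasing in $\ell$, so binary search finds the best star at that facility. In step 1, a best star at an unchosen facility $i$ consists of the points with $6\gamma\,d(i,j)<d(i,S)$, and binary search finds it too. Stars at chosen facilities have no positive cost-decrease and can be skipped.

Each $u_h$ therefore takes $O(n\log n)$ time. There are $n$ steps, each with $H=O(\varepsilon^{-1}\log(n\Delta))$, which gives the stated bound. ∎
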